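# Which Pareto Point Does Multi-Objective Meta Learning Return? Sharp Rates in the Number of Lower-Level Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-Objective Meta Learning (MOML) replaces the lower-level problem by $K$ gradient steps and applies the Multiple Gradient Descent Algorithm (MGDA) to the resulting objectives. The Pareto sets of the truncated problems are known to converge as $K\to\infty$, but the algorithm returns a single point. In this paper, we determine how fast that point converges. For smooth $\sigma$-strongly convex objectives and upper-level step size $\nu$, the Pareto sets converge geometrically, while the worst-case error of the returned point is $\Theta(K^{-\beta})$ with $\beta=\log_2\frac{1}{1-\nu\sigma}$. The lower bound holds for two objectives in the plane, with probability $0.9$ over a random initialization. For a fixed problem and initialization, convergence is always geometric with two objectives, but can be only polynomial with three. It can fail to be geometric even when all objectives are quadratic.

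## 1 Introduction

Many meta learning methods are bi-level problems, in which a lower-level (LL) subproblem adapts a model and an upper-level (UL) subproblem tunes the meta parameters. When the meta learner has several goals, such as accuracy and robustness, the UL subproblem has a set of Pareto-optimal solutions. The MOML algorithm of Ye et al. (2021) finds one of them by unrolling $K$ LL steps and running MGDA on the truncated objectives.

To justify the truncation, Ye et al. prove that the Pareto set of the truncated problem converges to that of the exact problem. With one strongly convex objective, such a statement also controls the output. With several objectives it does not, because the trade-off is chosen by the whole trajectory of MGDA. Two runs can end on nearly identical Pareto sets and still make different choices. This raises a question: **how large must $K$ be for MOML to return the solution that it would return with an exact lower level?**

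Since the hypergradient error decays geometrically, one expects $K=O(\log(1/\varepsilon))$ to suffice for accuracy $\varepsilon$. We show that the worst-case answer is $K=\Theta(\varepsilon^{-1/\beta})$. The MGDA direction can turn an error into its square root, and this loss can recur at every UL step, even under strong convexity.

This paper makes four contributions.

- We prove that the returned solution converges at rate $O(K^{-\beta})$ for any number of objectives and any dimension.
- We match this bound up to a constant with two objectives in the plane and a random initialization.
- We show that a fixed problem always converges geometrically with two objectives, and can converge only polynomially with three.
- We give a fixed quadratic problem whose error is at least $e^{-C\sqrt K}$.

## 2 Related Work

### 2.1 Meta Learning

For one UL objective, Franceschi et al. (2018) prove convergence of the minimizers of unrolled problems, and Grazzi et al. (2020) prove geometric convergence of unrolled hypergradients. Ye et al. (2021) extend the former result to Pareto sets. Later multi-objective bi-level methods come with asymptotic or finite-time guarantees of Pareto stationarity (Fernando et al., 2023; Yang et al., 2024; Ye et al., 2024). These guarantees do not identify the Pareto point that is reached.

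### 2.2 Multi-Objective Optimization

MGDA goes back to Mukai (1980), Fliege and Svaiter (2000) and Désidéri (2012). It converges linearly on strongly convex objectives (Fliege et al., 2019).

The closest work to ours is Svaiter (2018), who proves that the MGDA direction is $1/2$-Hölder and that this exponent is optimal. Chen et al. (2024) give a version for perturbed gradients, and analyze the stability of a stochastic variant with slowly updated weights. Huang and Chen (2026) show that the direction is Lipschitz when the gradients are uniformly affinely independent. Chen (2026) improves stationarity rates by using the Lipschitz continuity of its norm.

These continuity results concern one step. They leave open whether the loss can accumulate along a trajectory, and what survives in the limit. To our knowledge, no sharp rate for the selected Pareto point was known.

## 3 The Solution Returned by MOML

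### 3.1 Notations and Terminologies

Throughout, we fix $0<\sigma<L$, a step size $0<\nu\le 1/L$, and constants $q\in(0,1)$ and $B,D>0$. We set
$$\rho=1-\nu\sigma,\qquad \beta=\log_2(1/\rho).$$
Let $\mathcal F$ be the class of $\sigma$-strongly convex functions on $\mathbb R^n$ with $L$-Lipschitz gradient. For $\Phi=(\Phi_1,\dots,\Phi_m)$ with components in $\mathcal F$, let $\mathrm{Eff}\,\Phi$ be the set of Pareto-optimal solutions.

Let $d_\Phi(\alpha)=\sum_i\gamma_i\nabla\Phi_i(\alpha)$ be the point of least norm in the convex hull of the gradients. It is the unique point $d$ of this hull satisfying
$$\langle\nabla\Phi_i(\alpha),d\rangle\ge\|d\|^2\quad\text{for all }i.\tag{1}$$
MGDA iterates $\alpha_{t+1}=\alpha_t-\nu d_\Phi(\alpha_t)$. The iterates converge to a point of $\mathrm{Eff}\,\Phi$ (Lemma 2), which we denote by $S_\Phi(\alpha_0)$.

### 3.2 Formulation

Let $f(\omega,\alpha)$ be the LL objective and $F(\omega,\alpha)\in\mathbb R^m$ the UL objective. Let $\omega^*(\alpha)$ be the unique minimizer of $f(\cdot,\alpha)$, and let $\omega_K(\alpha)$ be the result of $K$ gradient steps. The exact and truncated objectives are
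$$\varphi(\alpha)=F(\omega^*(\alpha),\alpha),\qquad \varphi_K(\alpha)=F(\omega_K(\alpha),\alpha).$$
The MOML algorithm is MGDA applied to $\varphi_K$. We study
$$\Delta_K=\|S_{\varphi_K}(\alpha_0)-S_\varphi(\alpha_0)\|.$$
Stopping both runs after $T$ UL steps changes this distance by $O(\rho^T)$, so our results also describe sufficiently long finite runs.

## 4 Convergence Analysis

We make two assumptions. The first is a quantitative form of the strict convexity used by Ye et al. (2021).

**Assumption 1.** All components of $\varphi$ and $\varphi_K$ belong to $\mathcal F$.

**Assumption 2.** We have $\|d_\varphi(\alpha_0)\|\le D$. For all $i$ and $K$, we have $\|\nabla\varphi_{K,i}-\nabla\varphi_i\|\le Bq^K$ on a compact set $\mathcal A$ containing $\mathrm{Eff}\,\varphi$ and the MGDA iterates for $\varphi$.

Geometric decay of the hypergradient error is standard for smooth strongly convex LL subproblems (Grazzi et al., 2020). It passes to the Pareto sets by a routine argument.

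**Proposition 1.** *Under Assumptions 1 and 2, the Hausdorff distance between $\mathrm{Eff}\,\varphi_K$ and $\mathrm{Eff}\,\varphi$ is at most $Bq^K/\sigma$.*

For the returned solution we obtain a much slower rate, which Section 5 shows to be optimal.

**Theorem 1.** *Under Assumptions 1 and 2, if $Bq^K\le D$, then*
$$\Delta_K\le\frac{6D}{\sigma}\left(\frac{4\ln(2/\rho)}{\ln\big(3D/(Bq^K)\big)}\right)^{\beta}=O(K^{-\beta}).$$

The exponent comes from two competing effects. After $t$ UL steps, the truncation error may have grown to about $\rho^t q^{K/2^t}$, while the remaining path has length about $\rho^t$. These become comparable at $t\approx\log_2K$, where $\rho^t\approx K^{-\beta}$.

If the constants may depend on the problem, more can be said.

**Theorem 2.** *Fix a problem and an initialization satisfying Assumptions 1 and 2. Suppose that $m\le2$, or that the gradients $\nabla\varphi_i$ are affinely independent at $S_\varphi(\alpha_0)$. Then $\Delta_K=O(\tilde q^K)$ for some $\tilde q<1$.*

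The proofs are in Appendix A.

## 5 Hard Cases for MOML

### 5.1 Problem Formulation

All our examples have the same LL subproblem, a proximal adaptation of the kind used by Rajeswaran et al. (2019). Given $\Phi$ and a vector $u$, set
$$f(\omega,\alpha)=\tfrac12\|\omega-\alpha\|^2+\langle u,\omega\rangle,\qquad F(\omega,\alpha)=\Phi(\omega+u).$$
Start the LL iteration at $\omega_0=\alpha$ with step size $1-q$. Then $\omega^*=\alpha-u$ and $\omega_K=\omega^*+q^Ku$. Hence
$$\varphi=\Phi,\qquad \varphi_K(\alpha)=\Phi(\alpha+q^Ku),\qquad S_{\varphi_K}(\alpha_0)=S_\Phi(\alpha_0+q^Ku)-q^Ku.\tag{2}$$
Truncation leaves the Pareto frontier unchanged and translates the Pareto set by $-q^Ku$.

If the components of $\Phi$ are in $\mathcal F$, the hypergradient error is at most $L\|u\|q^K$ everywhere. Replacing $(\Phi,u,\alpha_0)$ by $(c^2\Phi(\cdot/c),cu,c\alpha_0)$ multiplies this error, $\|d_\varphi(\alpha_0)\|$ and $\Delta_K$ by $c$. Thus the examples can be scaled to any prescribed $B$ and $D$. All problems below satisfy Assumptions 1 and 2.

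### 5.2 Two Objectives with Random Initialization

**Theorem 3.** *There are $c>0$ and a square $\mathcal Q\subset\mathbb R^2$ with the following property. For every sufficiently large $K$, some problem with $m=n=2$ satisfies*
$$\Pr\big[\Delta_K\ge cK^{-\beta}\big]\ge0.9,\qquad \alpha_0\sim\mathrm{Uniform}(\mathcal Q).$$

Objectives can be repeated, and extra coordinates can be added through a common quadratic term. Theorems 1 and 3 therefore give the worst-case rate $\Theta(K^{-\beta})$ for all $m,n\ge2$.

Equivalently, accuracy $\varepsilon$ requires $\Theta(\varepsilon^{-1/\beta})$ LL steps in the worst case. For $\nu=1/L$ and $L/\sigma=10$, this is about $\varepsilon^{-6.6}$. Smaller UL step sizes make the exponent worse.

The construction uses the following effect. When two gradients differ by $\delta$, a displacement of order $\delta^2$ can move all the MGDA weight from one objective to the other. This changes the next iterate by order $\delta$. We arrange such a switch at each of about $\log_2K$ successive steps.

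### 5.3 A Fixed Problem with Three Objectives

In Theorem 3 the problem depends on $K$, as Theorem 2 shows it must. With one more objective, this dependence can be removed.

**Theorem 4.** *Each of the following holds for some fixed problem and initialization with $m=3$ and $n=2$.*

*(a) $\Delta_K\ge K^{-4\beta-o(1)}$ as $K\to\infty$.*

*(b) $\Delta_K\ge K^{-\beta-o(1)}$ along an infinite sequence of values of $K$.*

By (b), the exponent in Theorem 1 cannot be increased even if the constant may depend on the problem. Part (a) uses the doubling schedule familiar from online algorithms (Chrobak and Kenyon-Mathieu, 2006), which accounts for the factor 4.

### 5.4 A Fixed Quadratic Problem

The preceding examples have rapidly varying Hessians. Geometric convergence can also fail with constant Hessians.

**Theorem 5.** *There are a fixed problem and initialization with $m=4$ and $n=6$, in which $f$ and all $F_i$ are convex quadratics, such that $\Delta_K\ge e^{-C\sqrt K}$ for some $C$ and all sufficiently large $K$.*

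Here the gradients approach an affinely dependent configuration while rotating, and step $t$ amplifies the error by a factor exponential in $t$. The example was suggested by the instability of discretized differential-algebraic equations with time-varying constraints (Gear and Petzold, 1984).

The proofs are in Appendix B.

## 6 Conclusions

The Pareto set of MOML and the solution it returns can converge at very different speeds. Under strong convexity the set converges geometrically, while the sharp worst-case rate of the returned solution is $K^{-\beta}$. For a fixed problem, three objectives are necessary and sufficient for geometric convergence to fail. These are worst-case statements, and we do not claim that they describe typical learning problems. Two questions remain open: the slowest rate for a fixed quadratic problem, and the best exponent in Theorem 4(a).

## References

- Chen, L. Improved convergence rates for stochastic multi-gradient descent which close the gap: A proof by AI. arXiv:2607.18174, 2026.
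- Chen, L., Fernando, H., Ying, Y., and Chen, T. Three-way trade-off in multi-objective learning: Optimization, generalization and conflict-avoidance. *JMLR*, 2024.
- Chrobak, M. and Kenyon-Mathieu, C. Competitiveness via doubling. *SIGACT News*, 2006.
- Désidéri, J.-A. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math.*, 2012.
- Fernando, H., Shen, H., Liu, M., Chaudhury, S., Murugesan, K., and Chen, T. Mitigating gradient bias in multi-objective learning. *ICLR*, 2023.
- Fliege, J. and Svaiter, B. F. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.*, 2000.
- Fliege, J., Vaz, A. I. F., and Vicente, L. N. Complexity of gradient descent for multiobjective optimization. *Optim. Methods Softw.*, 2019.
- Franceschi, L., Frasconi, P., Salzo, S., Grazzi, R., and Pontil, M. Bilevel programming for hyperparameter optimization and meta-learning. *ICML*, 2018.
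- Gear, C. W. and Petzold, L. R. ODE methods for the solution of differential/algebraic systems. *SIAM J. Numer. Anal.*, 1984.
- Grazzi, R., Franceschi, L., Pontil, M., and Salzo, S. On the iteration complexity of hypergradient computation. *ICML*, 2020.
- Huang, C. and Chen, L. Regularity-aware stochastic MGDA with adaptive per-iterate conflict-avoidant update. arXiv:2607.15412, 2026.
- Mukai, H. Algorithms for multicriterion optimization. *IEEE Trans. Automat. Control*, 1980.
- Rajeswaran, A., Finn, C., Kakade, S., and Levine, S. Meta-learning with implicit gradients. *NeurIPS*, 2019.
- Svaiter, B. F. The multiobjective steepest descent direction is not Lipschitz continuous, but is Hölder continuous. *Oper. Res. Lett.*, 2018.
- Yang, X., Yao, W., Yin, H., Zeng, S., and Zhang, J. Gradient-based algorithms for multi-objective bi-level optimization. *Sci. China Math.*, 2024.
- Ye, F., Lin, B., Yue, Z., Guo, P., Xiao, Q., and Zhang, Y. Multi-objective meta learning. arXiv:2102.07121, 2021.
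- Ye, F., Lin, B., Cao, X., Zhang, Y., and Tsang, I. A first-order multi-gradient algorithm for multi-objective bi-level optimization. arXiv:2401.09257, 2024.

## A Proofs of Theorems in Section 4

We start with two lemmas. The first is essentially due to Svaiter (2018).

**Lemma 1.** *Let $d,d'$ be the least-norm points of $\mathrm{conv}\{g_i\}$ and $\mathrm{conv}\{g_i'\}$, where $\|g_i-g_i'\|\le\eta$ for all $i$. Then $\big|\|d\|-\|d'\|\big|\le\eta$ and $\|d-d'\|^2\le\eta(\|d\|+\|d'\|)$.*

*Proof.* Each hull lies within distance $\eta$ of the other, which gives the first claim. By (1), it also gives $\langle d,d'\rangle\ge\|d'\|^2-\eta\|d'\|$. Adding the symmetric inequality gives the second claim. ∎

**Lemma 2.** *Run MGDA on objectives in $\mathcal F$, and write $d_t=d_\Phi(\alpha_t)$. Every objective is nonincreasing, and $\|d_{t+1}\|\le\rho\|d_t\|$. The iterates converge to some $\alpha_\infty\in\mathrm{Eff}\,\Phi$, with $\|\alpha_t-\alpha_\infty\|\le\|d_t\|/\sigma$.*

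*Proof.* By (1) and smoothness, each objective decreases by at least $\nu(1-\nu L/2)\|d_t\|^2$.

Let $\phi=\sum_i\gamma_i\Phi_i\in\mathcal F$, using the weights of step $t$. Then $d_t=\nabla\phi(\alpha_t)$. The map $\nabla\phi-\frac{L+\sigma}{2}\mathrm{id}$ is $\frac{L-\sigma}{2}$-Lipschitz, so
$$\|d_{t+1}\|\le\|\nabla\phi(\alpha_t-\nu d_t)\|\le\Big(1-\nu\tfrac{L+\sigma}{2}+\nu\tfrac{L-\sigma}{2}\Big)\|d_t\|=\rho\|d_t\|.$$
Summing the step lengths gives convergence and the distance bound. By Lemma 1, $d_\Phi(\alpha_\infty)=0$. Thus $\alpha_\infty$ is the unique minimizer of a convex combination of the objectives, and is Pareto optimal. ∎

### A.1 Proof of Proposition 1

Under Assumption 1, the Pareto-optimal solutions are exactly the minimizers of the convex combinations of the objectives. At the minimizer of $\sum_i\gamma_i\varphi_i$, the gradient of $\sum_i\gamma_i\varphi_{K,i}$ has norm at most $Bq^K$. By strong convexity, the minimizers of these two functions are within $Bq^K/\sigma$ of each other. ∎

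### A.2 Proof of Theorem 1

Let $\alpha_t,\alpha_t^K$ be the exact and truncated iterates, with directions $d_t,d_t^K$. Put
$$\epsilon=Bq^K,\qquad \eta_t=L\|\alpha_t^K-\alpha_t\|+\epsilon.$$
Corresponding gradients in the two runs differ by at most $\eta_t$. Lemmas 1 and 2 give $\|d_t\|+\|d_t^K\|\le3D\rho^t$. Using these lemmas again, together with $\nu L\le1$, we get
$$\eta_{t+1}\le\eta_t+\sqrt{3D\rho^t\eta_t},\qquad \Delta_K\le\frac{\eta_t}{L}+\frac{3D\rho^t}{\sigma}.\tag{3}$$

Set $z_t=\eta_t/(3D\rho^t)$, $\Gamma=4/\rho^2$ and $\Lambda=\ln(3D/\epsilon)$. Then $z_0=e^{-\Lambda}\le1$. Whenever $z_t\le1$, (3) gives $z_{t+1}\le\sqrt{\Gamma z_t}$.

Let $T\ge0$ be the least integer with $2^{T+1}>\Lambda/\ln\Gamma$. By induction,
$$z_t\le\Gamma e^{-\Lambda/2^t}\le1\qquad(1\le t\le T).$$
Hence $z_T\le1$, and (3) gives $\Delta_K\le6D\rho^T/\sigma$. Finally, $\rho^T=2^{-\beta T}\le(2\ln\Gamma/\Lambda)^\beta$. ∎

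### A.3 Proof of Theorem 2

Suppose first that the limiting gradients are affinely independent. We use the one-step argument of Huang and Chen (2026).

Let $G,G'$ be the gradient matrices of the two runs at step $t$, and let $\gamma,\gamma'$ be their weights. The matrices are bounded uniformly in $t$ and $K$, and $\|G-G'\|=O(\eta_t)$. There are $t_0$ and $c>0$ such that $\|Gv\|\ge c\|v\|$ whenever $t\ge t_0$ and $\sum_iv_i=0$.

For $v=\gamma-\gamma'$, optimality gives $\langle G^\top G\gamma,v\rangle\le0\le\langle G'^\top G'\gamma',v\rangle$. Therefore, for $t\ge t_0$,
$$c^2\|v\|^2\le\|Gv\|^2\le\langle(G'^\top G'-G^\top G)\gamma',v\rangle=O(\eta_t)\|v\|.$$
It follows that $\|d_t-d_t^K\|=O(\eta_t)$, so $\eta_{t+1}\le R\eta_t$ for a constant $R\ge1$.

By (3), $\eta_{t_0}=O(q^{K/2^{t_0}})$. Thus $\Delta_K=O(R^tq^{K/2^{t_0}}+\rho^t)$ for all $t\ge t_0$. Taking $t=t_0+\lfloor c'K\rfloor$ with a small $c'>0$ gives a geometric bound.

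In the remaining case, $m=2$ and the two limiting gradients are equal. A convex combination of them vanishes, so both vanish. Then $\mathrm{Eff}\,\varphi$ is a single point, and Proposition 1 applies. ∎

## B Proofs of Theorems in Section 5

By (2), it suffices to compare two MGDA runs for the same $\Phi$. We call the run from $\alpha_0$ *exact* and the run from $\alpha_0+q^Ku$ *perturbed*. A superscript $+$ denotes the next iterate.

The following lemma turns a temporary deviation into a permanent one.

**Lemma 3.** *Let $y$ be a coordinate and $M>0$. Suppose that $g\ge0$ and that $g-My$ is one of the objectives. If some iterate has $y\ge c$ and $g\le Mc/2$, then the limit has $y\ge c/2$.*

*Proof.* At that iterate, $g-My\le-Mc/2$. By Lemma 2, the same holds at the limit, where $g\ge0$. ∎

### B.1 A Common Construction in the Plane

Set
$$w=\frac{\nu\sigma}{12},\qquad\vartheta=\frac1{1+6w},\qquad A=3w(L-\sigma),\qquad\kappa_j=\sigma+A\vartheta^j.$$
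Then $w<1/12$, $\vartheta>2/3$ and $\nu A\le\rho/4$.

A *schedule* is a finite or infinite concatenation of *blocks* $(N,N-1,\dots,1)$. Its entry $j(t)$ is the *level* of step $t\ge0$. Define $r_0=1$ and $r_{t+1}=(1-\nu\kappa_{j(t)})r_t$. Then $\frac34\rho r_t\le r_{t+1}\le\rho r_t$. If the first $t$ steps meet at most $k$ blocks, then
$$r_t\ge c_0^k\rho^t,\qquad c_0=\prod_{j\ge1}(1-\vartheta^j/4)>0.\tag{4}$$

*Shell $t$* is the set where $\big|\|\alpha\|-r_t\big|\le3wr_t$. Since $r_{t+1}\le(1-12w)r_t$, the gap between shells $t$ and $t+1$ has width at least $6wr_t$.

Let $\kappa(r)$ be the continuous function that equals $\kappa_{j(t)}$ on shell $t$, is affine on the gaps, and is constant beyond the first shell and, if there is one, the last. Define
$$g(\alpha)=\int_0^{\|\alpha\|}\kappa(r)\,r\,dr.$$

**Lemma 4.** *Let $h=\sum_th_t$, where $h_t$ is smooth, is supported in shell $t$, and satisfies $\|\nabla^2h_t\|\le A\vartheta^{j(t)}$. For a schedule of finite length $N$, allow one more smooth term, supported in $\|\alpha\|\le(1+3w)r_N$ and with Hessian norm at most $A\vartheta$. Then $g$ and $g\pm h$ belong to $\mathcal F$.*

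*Proof.* On shell $t$ we have $\nabla^2g=\kappa_{j(t)}I$, and on the final ball we have $\nabla^2g=\kappa_1I$. So the Hessians of $g\pm h$ on these sets have eigenvalues in $[\sigma,\sigma+2A]\subset[\sigma,L]$.

Elsewhere $h=0$, and the eigenvalues are $\kappa$ and $\kappa+r\kappa'$. Both are at most $\sigma+A+A/(6w)\le L$.

For the lower bound, $\kappa'<0$ only in a gap where the level drops from some $j$ to $j-1$. There $\kappa\ge\kappa_j$ and
$$|r\kappa'|\le\frac{\kappa_{j-1}-\kappa_j}{6w}=A\vartheta^j.$$
Hence $\kappa+r\kappa'\ge\sigma$.

The gradients are continuous, including at the origin, since $\|\nabla h_t\|=O(r_t)$. Integrating the Hessian bounds along segments proves the claim. ∎

Let $e_1,e_2$ be the standard basis. Fix a smooth cutoff $\chi$ that equals 1 within distance $2w$ of $e_1$ and vanishes beyond distance $3w$. At step $t$, write $j=j(t)$ and $z=\alpha/r_t$. We will take
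$$h_t(\alpha)=a_jr_t^2\,\chi(z)H_j(z),\qquad a_j=a\vartheta^j,$$
where the $H_j$ are uniformly bounded in $C^2$ on the support of $\chi$. Choose $0<a\le\min\{A,\sigma/12\}$ small enough for Lemma 4 to apply.

Where $\chi=1$, a step with direction $\nabla g-\ell\nabla h$ becomes
$$z^+=z+\ell\,b_j\nabla H_j(z),\qquad b_j=\frac{\nu a_j}{1-\nu\kappa_j}\in[\nu a_j,\tfrac13].\tag{5}$$
Here $z^+$ is normalized by $r_{t+1}$.

### B.2 Proof of Theorem 3

**The objectives.** Near $e_1$, define $\psi(z)=\arctan(z_2/z_1)$ and $p(z)=\|z\|^2(1+\psi(z))$. Direct calculation gives
$$\langle z,\nabla\psi\rangle=0,\qquad\langle z,\nabla p\rangle=2p,\qquad\langle\nabla p,\nabla\psi\rangle=1.\tag{6}$$
Also $\partial_2p(e_1)=\partial_2\psi(e_1)=1$, and $p\ge1/2$ within distance $2w$ of $e_1$.

We will choose a small $w_0\le\min\{w,a/L\}$ and then a much smaller $\zeta>0$. Constants in $O(\cdot)$ do not depend on $w_0$, $\zeta$, $j$ or $K$. Set
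$$\lambda_j=4^{-j}\zeta^{1+2^j},\qquad\delta_j=\frac{\pi\lambda_{j-1}}{2b_j},\qquad H_j=\delta_j\psi+\lambda_j^2\sin(p/\lambda_j).$$
For small $\zeta$ and all $j\ge1$, we have $\lambda_j\le\delta_j\le1$. So the $C^2$ bound on $H_j$ is independent of $a$ and $\zeta$. Moreover,
$$\lambda_j\le\zeta2^{-j}\lambda_{j-1},\qquad\lambda_{j-1}^2=16\zeta4^{-j}\lambda_j,\qquad a_j\delta_j^2=O(\zeta2^{-j}\lambda_j).\tag{7}$$

Let $N\ge1$ be least with $\pi\lambda_N\le q^K$, so that $2^N=O(K)$. Use a single block of length $N$, and put $u=\pi\lambda_Nq^{-K}e_2$. Then $\|u\|\le1$.

Add to $h$ the final term $ar_N^2\chi_0(z)z_2$, where $z=\alpha/r_N$. Here $\chi_0$ is a fixed smooth cutoff equal to 1 for $\|z\|\le1+2w$ and zero for $\|z\|\ge1+3w$. We take $a$ small enough for this term to satisfy Lemma 4 as well.

Let $\Phi=(g+h,g-h)$, and let $\mathcal Q$ be the axis-parallel square of side $w_0$ centered at $e_1$.

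**One step.** Both runs obey (5) with $|\ell|\le1$. Since $\|\nabla H_j\|=O(\delta_j)$, a step at level $j$ moves $z$ by $O(\lambda_{j-1})$. The starting points differ by $\pi\lambda_N$. Summing, we find that before the step at level $j$, both runs satisfy
$$z=\alpha_0+O(\lambda_j).\tag{8}$$
The total movement is $O(\zeta^2)$. So both runs stay within $w_0$ of $e_1$, where $\chi=1$.

The optimal $\ell$ is the projection of $\kappa_j\langle z,\nabla H_j\rangle/(a_j\|\nabla H_j\|^2)$ onto $[-1,1]$. By (6),
$$\langle z,\nabla H_j\rangle=2p\lambda_j\cos(p/\lambda_j).$$
Thus, by (7), for small $\zeta$ we have $\ell=\operatorname{sign}\cos(p(z)/\lambda_j)$ whenever
$$|\cos(p(z)/\lambda_j)|\ge\tfrac12\sqrt\zeta\,2^{-j}.\tag{9}$$
In that case, (5) and (8) give
$$z^+=\alpha_0+\ell\,\tfrac\pi2\lambda_{j-1}\nabla\psi(\alpha_0)+O(\lambda_j).\tag{10}$$
Write $p_0=p(\alpha_0)$. By (6) and (7), $p(z^+)=p_0+\ell\frac\pi2\lambda_{j-1}+O(\lambda_j)$. Therefore
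$$\cos\big(p(z^+)/\lambda_{j-1}\big)=-\ell\sin(p_0/\lambda_{j-1})+O(\zeta2^{-j}).\tag{11}$$

**The good initializations.** For small $w_0$, both $\partial_2p$ and $\partial_2\psi$ lie in $[1/2,2]$ on $\mathcal Q$. For small $\zeta$, each $p/\lambda_j$ sweeps an interval of length at least $\pi$ along every vertical side-to-side segment of $\mathcal Q$. Hence
$$\Pr\big[|\sin(p_0/\lambda_j)|<s\big]\le C_0s$$
for an absolute constant $C_0\ge1$, and the same holds for the cosine.

Put $c_1=1/(20C_0)$ and require $\sqrt\zeta\le c_1$. By a union bound, with probability at least $0.9$,
$$|\cos(p_0/\lambda_N)|\ge c_1,\qquad|\sin(p_0/\lambda_j)|\ge\sqrt\zeta\,2^{-j}\quad(1\le j<N).\tag{12}$$

**Separation.** Assume (12). At the perturbed starting point, $p/\lambda_N=p_0/\lambda_N+\pi+O(w_0)$. So for small $w_0$, the two runs satisfy (9) at level $N$ with opposite signs.

If they do so at a level $j\ge2$, then (11) and (12) show that they do so at level $j-1$, provided $\zeta$ is small. Hence they have opposite signs at level 1. By (10), their second normalized coordinates at time $N$ differ in absolute value by
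$$\pi\lambda_0\partial_2\psi(\alpha_0)+O(\lambda_1)\ge\lambda_0.$$

At time $N$, both runs lie in the ball where the gradients at $\alpha=(x,y)$ are $\kappa_1\alpha\pm ar_Ne_2$. Both have $|\kappa_1y|\le Lw_0r_N\le ar_N$. The MGDA direction is therefore $(\kappa_1x,0)$. So the runs remain in this ball, and $y$ never changes again. By (2) and (4),
$$\Delta_K\ge\lambda_0r_N-q^K\ge c_0\zeta^2\rho^N-q^K=\Omega(K^{-\beta}).\qquad∎$$

### B.3 Proof of Theorem 4

**The objectives.** Use an infinite schedule, to be chosen below. Write $\alpha=(x,y)$ and $z=(1+X,Y)$. Set
$$\delta_j=\nu a\,\vartheta^{j+2}2^{-2^j},\qquad H_j=Y(X+\delta_j),\qquad Y_*=\delta_0^2.$$
Then $\delta_j\le w$ and $\nu a_j\delta_j=\delta_{j-1}^2$. With $M=3L/(\rho Y_*)$, take
$$\Phi=(g+h,\;g-h,\;g-My),\qquad\alpha_0=e_1,\qquad u=e_2.$$

At $(r_t,0)$, all three gradients have the same first coordinate. Their hull contains $\nabla g$, whose second coordinate is zero. Hence $d_\Phi=\nabla g$, and the exact run is $\alpha_t=(r_t,0)\to0$.

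**The error does not shrink.** Suppose that $0\le X\le Y\le w$ and $Y>0$. Put $s=X+\delta_j$, so that $\nabla H_j=(Y,s)$. The MGDA direction divided by $r_t$ is
$$\bar d=\kappa_jz-\ell a_j(Y,s)-(M\gamma_3/r_t)e_2,\qquad\ell=\gamma_2-\gamma_1.$$

We claim that $\ell\ge0$. Suppose not. Then $\bar d_1>0$. If $\gamma_3=0$, we also have $\bar d_2>0$. If $\gamma_3>0$, moving weight from the third objective equally to the first two adds a positive multiple of $e_2$ to $\bar d$, so optimality gives $\bar d_2\ge0$. In both cases $\langle\bar d,\nabla H_j\rangle>0$. Moving weight from the first objective to the second then reduces $\|\bar d\|$, a contradiction.

It follows that
$$X^+=X+\ell b_jY,\qquad Y^+\ge Y+\ell b_js.$$
Thus $Y^+\ge Y$, $X^+\ge0$, and $Y^+-X^+\ge(1-\ell b_j)(Y-X)\ge0$.

**The error passes from one level to the next.** Under the same conditions, we claim that
$$Y\ge\delta_j^2\quad\Longrightarrow\quad Y^+\ge\delta_{j-1}^2.\tag{13}$$
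Since $Y^+\ge Y$, we may assume $Y<\delta_{j-1}^2=\nu a_j\delta_j\le\delta_j$. Then $\|\nabla H_j\|^2\le5\delta_j^2$ and $\langle z,\nabla H_j\rangle\ge Y\ge\delta_j^2$.

The vector $v=\kappa_jz-a_j\nabla H_j=\nabla\Phi_2/r_t$ therefore satisfies
$$\langle v,\nabla H_j\rangle\ge(\sigma-5a)\delta_j^2\ge0,\qquad v_2\le(\nu\kappa_j-1)a_j\delta_j\le0.$$
The other two normalized gradients are $v+2a_j\nabla H_j$ and $v+a_j\nabla H_j-(M/r_t)e_2$. So $v$ satisfies (1), and $\bar d=v$. Now (5) gives $Y^+\ge b_j\delta_j\ge\delta_{j-1}^2$, which proves (13).

**The limit.** The perturbed run starts at $(X,Y)=(0,q^K)$, where $q^K<Y_*$ for large $K$. Let $\tau$ be the first time at which $Y\ge Y_*$. Before that time, $0\le X\le Y\le w$ and $Y\ge q^K$.

We have $\delta_N^2\le2^{-2^N}$. By (13), $\tau$ therefore occurs no later than the end of any block whose length $N$ satisfies
$$N\ge\Lambda:=\log_2\log_2(q^{-K})=\log_2K+O(1).$$

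The function $g$ is the average of two objectives, so it is nonincreasing along the run. Hence its value at time $\tau$ is at most $Lr_{\tau-1}^2\le MY_*r_\tau/2$. At that time $y\ge Y_*r_\tau$. Lemma 3 and (2) give
$$\Delta_K\ge\tfrac12Y_*r_\tau-q^K.\tag{14}$$

For (a), use block lengths $1,2,4,\dots$. The first block of length at least $\Lambda$ ends before time $4\Lambda$, and $O(\log\log K)$ blocks precede it. By (4), $r_\tau\ge K^{-4\beta-o(1)}$.

For (b), use block lengths $N_k=k!$ and take $K=\lfloor2^{N_k}/\log_2(1/q)\rfloor$. Then $N_k\ge\Lambda$ and $N_k=\log_2K+O(1)$. Thus $\tau\le\sum_{i\le k}i!=(1+o(1))\log_2K$, while $k=o(\log K)$. By (4), $r_\tau\ge K^{-\beta-o(1)}$.

In both cases, (14) completes the proof. ∎

### B.4 Proof of Theorem 5

**The objectives.** Write $\alpha=(x,y)$, with $x=(x_0,x_1,x_2,x_3)$ and $y=(y_1,y_2)$. Let $\xi=1-\nu(\sigma+L)/2$. Choose $\theta<1$ so close to 1 that $\theta^7\ge\xi$ and $1-\xi\theta^3<\nu L$. Put $E=\mathrm{diag}(1,\theta,\theta^2,\theta^3)$, and define
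$$g(x,y)=\frac{x^\top(I-\xi E)x+(1-\xi)\|y\|^2}{2\nu},\qquad P(x)=\begin{pmatrix}x_0&x_1\\x_1&x_2-x_3\end{pmatrix}.$$
The eigenvalues of $\nabla^2g$ lie in $(\sigma,L)$.

Let $v_1,v_2,v_3\in\mathbb R^2$ be the vertices of an equilateral triangle centered at 0, and set
$$\Phi_i=g+\langle v_i,P(x)y\rangle\quad(i=1,2,3),\qquad\Phi_4=g-My_2.$$
For a small enough triangle, all four objectives belong to $\mathcal F$. Take
$$\alpha_0=(1,s_0,s_0^2,s_0^3,0,0),\qquad u=(0,0,0,0,-s_0,1).$$
We will choose a small $s_0>0$ and then a large $M$.

When $y=0$, every gradient differs from $\nabla g$ only in the $y$-coordinates. So $d_\Phi=\nabla g$ along the exact run, which converges to 0.

**One step.** Normalize the iterate at time $t$ as $(x,y)=\xi^t(X,Y)$, and put $s=s_0\theta^t$. The exact run has $X=\bar X:=(1,s,s^2,s^3)$ and $Y=0$.

First consider only $\Phi_1,\Phi_2,\Phi_3$. Define the $2\times4$ matrix $W(y)$ by $W(y)x=P(x)y$. The Jacobian of $P(x)y$ is $J=[W(y),P(x)]$. The MGDA direction minimizes $\|\nabla g+J^\top v\|$ over $v$ in the triangle.

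Write $P=P(X)$ and $W=W(Y)$. When $P$ is invertible, the unconstrained minimizer is $v=-k/\nu$, where
$$k=(P^2+WW^\top)^{-1}\big((2-\xi)P-\xi P(EX)\big)Y.$$
If this minimizer lies in the triangle, the step is
$$X^+=EX+\xi^{-1}W^\top k,\qquad Y^+=Y+\xi^{-1}Pk.\tag{15}$$

Write $Y=(-sU,V)$. We show that the conditions
$$0<V\le U\le2V/\theta,\qquad\|X-\bar X\|\le V\tag{16}$$
are preserved by every step at which $V\le s^7$. They hold initially, with $U=V=q^K$. Below, constants in $O(\cdot)$ depend only on $\xi$ and $\theta$.

Let $P_s=P(\bar X)$. Its determinant is $-s^3$, so $\|P_s^{-1}\|=O(s^{-3})$. Under (16) and $V\le s^7$, we have $P=P_s+O(s^7)$ and $W=O(V)$. Hence $P^{-1}=P_s^{-1}+O(s)$, and
$$P(P^2+WW^\top)^{-1}=(I+P^{-1}WW^\top P^{-1})^{-1}P^{-1}=P_s^{-1}+O(s).$$
Also $k=O(s^{-6}V)=O(s)$. So for small $s_0$ the minimizer lies in the triangle, and (15) holds. Since $P(EX)=P_{\theta s}+O(s^7)$, we obtain
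$$Y^+=\frac2\xi Y-P_s^{-1}P_{\theta s}Y+O(sV).$$
Direct multiplication gives
$$-P_s^{-1}P_{\theta s}=\begin{pmatrix}(1-\theta)/s-1&\theta(1-\theta)-\theta(1-\theta^2)s\\-(1-\theta)/s^2&-\theta(1-\theta)/s-\theta^3\end{pmatrix}.$$
Writing $Y^+=(-\theta sU^+,V^+)$, we find
$$V^+=R+O(V),\qquad\theta U^+=R+O(V),\qquad R=\frac{1-\theta}{s}(U-\theta V)\ge\frac{(1-\theta)^2}{s}V.$$
For small $s_0$, it follows that $U^+/V^+=1/\theta+O(s)$ lies in $[1,2/\theta]$, and that
$$V^+\ge\frac2\xi\,\theta^{-t}V.\tag{17}$$
By (15), $\|X^+-E\bar X\|\le V+O(sV)\le V^+$. Thus (16) is preserved.

It remains to include $\Phi_4$. By (17), the step increases $y_2=\xi^tV$, so its direction $d$ has $d_{y_2}\le0$. Since $g$ is the average of the first three objectives,
$$\langle\nabla\Phi_4,d\rangle=\langle\nabla g,d\rangle-Md_{y_2}\ge\|d\|^2.$$
By (1), $d$ is also the MGDA direction for all four objectives, for every $M>0$.

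**The limit.** Let $\tau$ be the first time at which $V>s^7$. By (17), $\tau$ is finite, and $\tau\ge1$ for large $K$. Applying (17) up to time $\tau-1$ gives
$$q^K\theta^{-(\tau-1)(\tau-2)/2}\le1.$$
Hence $\tau=O(\sqrt K)$.

At time $\tau$, we have $y_2>s_0^7(\xi\theta^7)^\tau\ge s_0^7\xi^{2\tau}$. The normalized iterate at time $\tau-1$ is bounded, and $g$ is nonincreasing along the run. So $g\le C_1\xi^{2\tau}$ at time $\tau$, with $C_1$ independent of $K$ and $M$.

Take $M=2C_1/s_0^7$. Lemma 3 and (2) give
$$\Delta_K\ge\tfrac12s_0^7\xi^{2\tau}-2q^K\ge e^{-C\sqrt K}$$
for some $C$ and all sufficiently large $K$. ∎
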